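# An Elementary Proof of Universal Approximation of Infinite Dimensional Maps by Two Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guss and Salakhutdinov (2019) showed that two integral layers, separated by any continuous non-polynomial activation, approximate every continuous operator $C(K)\to C(K')$ uniformly on compact sets. Their proof, and the shorter arguments available since, rest on a universal approximation theorem in finite dimensions.

We give a complete proof in about a page that uses no prior density theorem, not even those of Weierstrass and Stone. One induction shows that networks approximate products of affine functions. A Gaussian weighted average of finitely many values of the operator is then expanded in such products by the exponential and geometric series. The same argument covers networks with finitely many hidden units, finite dimensional inputs, and sampled inputs and outputs.

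## 1. Introduction

Let $\mathcal X$ and $\mathcal Y$ be normed spaces, let $E\subset\mathcal X$ be compact, and fix an activation $g:\mathbb R\to\mathbb R$. A two layer network is a map $T_2\circ g\circ T_1$, where $T_1$ and $T_2$ are affine and $g$ acts pointwise. *Is every continuous $F:E\to\mathcal Y$ a uniform limit of such networks, and how much analysis is needed to see it?*

In finite dimensions the answer is classical. Cybenko (1989) treated sigmoidal activations, and Leshno et al. (1993) proved that a continuous activation is universal exactly when it is not a polynomial. For infinite dimensional inputs, Stinchcombe (1999) treated *nonlinear functionals*, and Chen and Chen (1995) approximated *nonlinear operators* by sums of products of two networks. Guss and Salakhutdinov (2019) then showed that an ordinary composition of two integral layers suffices for operators.

Their proof samples the input and output functions, applies the finite dimensional theorem, and converts the samples back into integrals by the Riesz and Radon–Nikodym theorems. Later work allows a shorter route, which combines the one dimensional theorem of Leshno et al., the Stone–Weierstrass theorem, and a partition of unity.

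**Our Contributions.** We prove the operator theorem from compactness and one variable calculus. The main point is to choose the partition of unity so that no density theorem is needed to approximate it. In normalized Gaussian weights, the term quadratic in the input cancels. What remains is a softmax of affine functions, which two power series expand into products of affine functions. We obtain these products from $g$ by one induction, with no reduction to one dimension and no separate case for smooth activations. The resulting kernels are jointly continuous, and the hidden layer is always indexed by the unit cube.

## 2. Preliminaries

Write $\mu$ for Lebesgue measure, and give spaces of continuous maps on compact sets the supremum norm. A *compact domain* is the closure of a nonempty bounded open subset of a Euclidean space. Two continuous functions that agree almost everywhere on a compact domain are equal.

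**Definition 1 (Operator layer).** Let $K_1,K_2$ be compact subsets of Euclidean spaces. An *operator layer* is a map of the form
$$T[f](v)=\int_{K_1}f(u)\,dW_v(u)+b(v),\qquad v\in K_2,$$
where $b\in L_1(K_2)$ and $(W_v)_{v\in K_2}$ is a weak\* continuous family of finite signed measures on $K_1$ with $W_v\ll\mu$.

We only need layers with $b\in C(K_2)$ and $dW_v=w(\cdot,v)\,d\mu$ for a kernel $w\in C(K_1\times K_2)$. Since $w$ is uniformly continuous, $v\mapsto W_v$ is continuous in total variation, and so weak\* continuous. Such a layer maps $C(K_1)$ continuously into $C(K_2)$.

## 3. Main Results

Throughout, $g:\mathbb R\to\mathbb R$ is continuous and not a polynomial, $K\subset\mathbb R^d$ is a compact domain, and $K'\subset\mathbb R^{d'}$ is compact. All compact sets are nonempty. We begin with the main theorem of Guss and Salakhutdinov.

**Theorem 2.** *Let $E\subset C(K)$ be compact and let $F:E\to C(K')$ be continuous. Let $\epsilon>0$ and $d''\ge1$, and put $K''=[0,1]^{d''}$. There are $w^1\in C(K\times K'')$, $w^2\in C(K''\times K')$ and $b\in C(K'')$ such that*
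$$\sup_{f\in E,\;y\in K'}\left|\int_{K''}g\left(\int_K f(u)\,w^1(u,v)\,d\mu(u)+b(v)\right)w^2(v,y)\,d\mu(v)-F[f](y)\right|<\epsilon .$$
*In particular, networks with two operator layers are dense in $C(C(K),C(K'))|_E$.*

The original formulation follows on taking $dW^1_v=w^1(\cdot,v)\,d\mu$, $dW^2_y=w^2(\cdot,y)\,d\mu$, and zero output bias. We will deduce Theorem 2 from the version with finitely many hidden units.

**Theorem 3.** *For $E$, $F$ and $\epsilon$ as above, there are $N\ge1$, $w_i\in C(K)$, $b_i\in\mathbb R$ and $a_i\in C(K')$ such that*
$$\sup_{f\in E}\left\|\sum_{i=1}^N a_i\,g\left(\int_K f\,w_i\,d\mu+b_i\right)-F[f]\right\|_\infty<\epsilon .$$

Our definition of "compact domain" loses no generality. For an arbitrary compact $K$, the proofs of both theorems apply unchanged provided that
$$F[f]=F[f']\quad\text{whenever } f,f'\in E\text{ agree almost everywhere.}\tag{1}$$
This condition is automatic on a domain. It is also necessary for every $K$, because absolutely continuous measures cannot distinguish such $f$ and $f'$.

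The same proof handles finite dimensional inputs.

**Theorem 4.** *Let $E\subset\mathbb R^d$ be compact, let $F:E\to C(K')$ be continuous, and let $\epsilon>0$. There are $N\ge1$, $w_i\in\mathbb R^d$, $b_i\in\mathbb R$ and $a_i\in C(K')$ such that*
$$\sup_{x\in E}\left\|\sum_{i=1}^N a_i\,g(w_i\cdot x+b_i)-F[x]\right\|_\infty<\epsilon .$$

### 3.1 Uniform Approximation of Operators from Finitely Many Samples

Guss and Salakhutdinov also ask how finely the input and output must be sampled for an ordinary finite network to approximate $F$. Our argument gives a variant of their answer, with moduli of continuity in place of their Lipschitz constants and with a positive, local interpolation scheme.

Take $E$ and $F$ as in Theorem 2. Let $\omega_F$ be the modulus of continuity of $F$ on $E$. For a family $S$ of functions, put
$$\omega_S(r)=\sup\{|h(u)-h(u')|:h\in S,\ |u-u'|\le r\}.$$
Let $x_1,\dots,x_M\in K$ be such that every point of $K$ is within $r$ of some $x_i$. Let $y_1,\dots,y_{M'}\in K'$, and let $\phi_1,\dots,\phi_{M'}\in C(K')$ be nonnegative functions with sum one such that $\phi_i(y)=0$ when $|y-y_i|>r'$. Set $\mathsf{Interp}[z]=\sum_i z_i\phi_i$. Piecewise linear interpolation is an example.

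**Theorem 5.** *For every $\epsilon>0$ there is a finite two layer network $G:\mathbb R^M\to\mathbb R^{M'}$ such that*
$$\sup_{f\in E}\big\|\mathsf{Interp}\big[G(f(x_1),\dots,f(x_M))\big]-F[f]\big\|_\infty<\omega_F(2\omega_E(r))+\omega_{F[E]}(r')+\epsilon .$$

The first two terms tend to zero with $r$ and $r'$, since compact families are equicontinuous and $F$ is uniformly continuous.

## 4. Related Work

Theorems 2–4 are due to Guss and Salakhutdinov (2019), apart from the added regularity of the weights and the fixed choice of $K''$. Results like Theorem 3 are now known in much greater generality. Cuchiero et al. (2023) treat Banach space valued maps on weighted spaces, lifting a one dimensional theorem by a weighted Stone–Weierstrass theorem. Ismailov (2026a,b), Saini (2026) and Zappala (2026) allow inputs or outputs in topological vector spaces. Lanthaler et al. (2023) prove universality of averaging neural operators by reduction to ordinary networks. In finite dimensions, Monico (2024) gives an elementary proof for three hidden layers and a sigmoidal activation.

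The shortest earlier route to Theorem 2 that we know begins with the four steps of Ismailov (2026a):

1. For smooth $g$, differentiate in the weight and apply the Weierstrass theorem, obtaining density in one dimension.
2. Extend this to continuous $g$ by mollification and an approximate identity.
3. Apply Stone–Weierstrass to exponentials of linear functionals.
4. Approximate each exponential using steps 1 and 2.

One then passes to function valued outputs by a partition of unity, as in Ismailov (2026b), and rewrites the finite network with integral layers. Our proof keeps these last two operations. It replaces steps 1–4 by one induction (Lemma 6) and two power series (equation (5)). Scalar universality is never an intermediate step.

Several ideas below are borrowed. Averaging over biases and differentiating in weights come from Leshno et al. (1993); see also Mhaskar (1996), Pinkus (1999), and the product gates of Lin et al. (2017). We alternate the two operations, using one Steklov average for each derivative, so that test functions are unnecessary. The characterization of polynomials by finite differences, which we reprove, is due to Fréchet (1909). The Gaussian average is the estimator of Nadaraya (1964) and Watson (1964), and its softmax form is familiar from linear discriminant analysis (Bishop, 2006, Section 4.2). Viewing a finite hidden layer as a locally constant continuous one is standard (Le Roux and Bengio, 2007). Our contribution is the proof that results from combining these ideas.

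## 5. Proofs

There are three steps. First we show that networks approximate products of affine functions. Next we approximate $F$ by an average whose weights are series in these products. Finally we write the resulting finite network exactly as two operator layers.

**Notation.** Let $\mathcal X$ be a real normed space with a continuous, symmetric, positive semidefinite bilinear form $\langle\cdot,\cdot\rangle$, and put $q(f,f')=\langle f-f',f-f'\rangle$. For the main theorem, $\mathcal X=C(K)$ and $\langle w,f\rangle=\int_K wf\,d\mu$. Fix a compact $E\subset\mathcal X$ and define three subspaces of $C(E)$:

- $\mathcal L$ consists of the affine functions $f\mapsto\langle w,f\rangle+b$, with $w\in\mathcal X$ and $b\in\mathbb R$.
- $\mathcal N$ is the closed linear span of the neurons $g(\ell)$, with $\ell\in\mathcal L$.
- $\mathcal A$ is the closed linear span of the products $\ell_1\cdots\ell_n$, with $n\ge1$ and $\ell_i\in\mathcal L$.

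Thus $\mathcal A$ is a closed algebra containing the constants.

### 5.1 Products and Gaussian Averages

**Lemma 6 (Products).** $\mathcal A\subset\mathcal N$.

*Proof.* Fix $\ell_1,\dots,\ell_n\in\mathcal L$ and $c>0$, and write $\Delta_ch(x)=h(x+c)-h(x)$. We show by induction on $k=0,\dots,n$ that
$$\ell_1\cdots\ell_k\cdot(\Delta_c^kg)(\ell)\in\mathcal N\qquad\text{for every }\ell\in\mathcal L.\tag{2}$$
The case $k=0$ holds by definition. Assume (2) for some $k<n$. Put $P=\ell_1\cdots\ell_k$, $h=\Delta_c^kg$ and $H(x)=\int_x^{x+c}h(t)\,dt$, so that $H'=\Delta_c^{k+1}g$. Taking Riemann sums and then difference quotients gives, for every $\ell\in\mathcal L$,
$$P\,H(\ell)=\lim_{m\to\infty}\frac cm\sum_{i=1}^m P\,h\!\left(\ell+\frac{ic}{m}\right)\in\mathcal N,$$
$$P\,\ell_{k+1}\,H'(\ell)=\lim_{s\to0}\frac{P\,H(\ell+s\ell_{k+1})-P\,H(\ell)}{s}\in\mathcal N .$$
Both limits are uniform on $E$, because $P,\ell,\ell_{k+1}$ are bounded and $h,H'$ are uniformly continuous on bounded intervals. This completes the induction.

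Now take $k=n$ and let $\ell$ be a constant $b$. We obtain $\ell_1\cdots\ell_n\in\mathcal N$ unless $\Delta_c^ng(b)=0$ for all $b\in\mathbb R$ and $c>0$. In that case, let $Q_c$ be the polynomial of degree less than $n$ that interpolates $g$ at $0,c,\dots,(n-1)c$. Then $g=Q_c$ on $c\mathbb Z$, since both satisfy the recurrence $\Delta_c^n(\cdot)=0$, which determines a two-sided sequence from $n$ consecutive terms. Each $Q_{1/m}$ agrees with $Q_1$ on $\mathbb Z$, and so equals $Q_1$. Hence $g=Q_1$ on $\mathbb Q$, and by continuity on $\mathbb R$, a contradiction. $\blacksquare$

The main theorem uses the next lemma with $\eta=0$.

**Lemma 7 (Gaussian Averages).** *Let $\mathcal Y$ be a normed space and let $F:E\to\mathcal Y$ be continuous. Suppose that $\|F[f]-F[f']\|\le\eta$ whenever $q(f,f')=0$. For every $\epsilon>0$ there are finitely many $a_i\in\mathcal Y$, $w_i\in\mathcal X$ and $b_i\in\mathbb R$ such that*
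$$\sup_{f\in E}\Big\|\sum_i a_i\,g(\langle w_i,f\rangle+b_i)-F[f]\Big\|<\eta+\epsilon .$$

*Proof.* The pairs $(f,f')\in E\times E$ with $\|F[f]-F[f']\|\ge\eta+\epsilon/2$ form a compact (possibly empty) set on which $q$ is positive. Hence $q\ge2\delta$ on this set for some $\delta>0$. By compactness, choose $f_1,\dots,f_m\in E$ such that every $f\in E$ has $q(f,f_k)<\delta$ for some $k$. For $\lambda>0$ define
$$p_j(f)=\frac{e^{-\lambda q(f,f_j)}}{\sum_{k=1}^m e^{-\lambda q(f,f_k)}}.\tag{3}$$
These weights are positive and sum to one. The denominator exceeds $e^{-\lambda\delta}$, so $p_j(f)\le e^{-\lambda\delta}$ whenever $q(f,f_j)\ge2\delta$. For all other $j$ we have $\|F[f_j]-F[f]\|<\eta+\epsilon/2$. Therefore, for every $f\in E$,
$$\Big\|\sum_{j=1}^m p_j(f)F[f_j]-F[f]\Big\|\le\eta+\frac\epsilon2+m\,e^{-\lambda\delta}\operatorname{diam}F[E].\tag{4}$$
Fix $\lambda$ so large that the right side is less than $\eta+\epsilon$.

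The factor $e^{-\lambda\langle f,f\rangle}$ cancels in (3). Thus $p_j=e^{\ell_j}/Z$, where $\ell_j(f)=2\lambda\langle f_j,f\rangle-\lambda\langle f_j,f_j\rangle$ defines an element of $\mathcal L$ and $Z=\sum_k e^{\ell_k}$. With $C=\max_E Z$, we have
$$e^{\ell_j}=\sum_{n\ge0}\frac{\ell_j^n}{n!},\qquad\frac1Z=\frac1C\sum_{n\ge0}\Big(1-\frac ZC\Big)^n.\tag{5}$$
Both series converge uniformly on $E$, since $\ell_j$ is bounded and $\min_E Z>0$. So $e^{\ell_j}$, $Z$, $1/Z$ and $p_j$ lie, in turn, in the closed algebra $\mathcal A$. By Lemma 6, $p_j\in\mathcal N$. Replacing each $p_j$ in (4) by a sufficiently close linear combination of neurons proves the lemma. $\blacksquare$

### 5.2 Proof of Main Results

**Proof of Theorems 3 and 4.** For Theorem 3, take $\mathcal X=C(K)$ and $\langle w,f\rangle=\int_K wf\,d\mu$. If $q(f,f')=0$, then $f=f'$ almost everywhere, so $F[f]=F[f']$ by (1). Lemma 7 therefore applies with $\eta=0$. For Theorem 4, take $\mathcal X=\mathbb R^d$ with the dot product, again with $\eta=0$. $\blacksquare$

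**Proof of Theorem 2.** Take $(a_i,w_i,b_i)_{i=1}^N$ from Theorem 3, and choose disjoint closed balls $B_1,\dots,B_N\subset K''$ of positive radius. Let $\chi_i\in C(K'')$ equal $1$ on $B_i$ and $0$ on the other balls. Let $\rho_i\in C(K'')$ vanish outside $B_i$ and have integral $1$. Put
$$w^1(u,v)=\sum_i w_i(u)\chi_i(v),\qquad b(v)=\sum_i b_i\chi_i(v),\qquad w^2(v,y)=\sum_i\rho_i(v)a_i(y).$$
On $B_i$, the output of the first layer is the constant $\int_K fw_i\,d\mu+b_i$. The two layers therefore compute exactly $\sum_i a_i(y)\,g\big(\int_K fw_i\,d\mu+b_i\big)$, which is the network of Theorem 3. $\blacksquare$

**Proof of Theorem 5.** Use the form $\langle w,f\rangle=\sum_i w(x_i)f(x_i)$ on $C(K)$. Define $\tilde F[f]=(F[f](y_i))_{i=1}^{M'}$, and give $\mathbb R^{M'}$ the maximum norm. If $f,f'\in E$ and $q(f,f')=0$, then $f$ and $f'$ agree at every $x_i$, so $\|f-f'\|_\infty\le2\omega_E(r)$. Lemma 7 thus applies to $\tilde F$ with $\eta=\omega_F(2\omega_E(r))$, and it yields an ordinary network $G$ in the samples $f(x_i)$. The bound follows because $\mathsf{Interp}$ is linear of norm one and $\|\mathsf{Interp}[\tilde F[f]]-F[f]\|_\infty\le\omega_{F[E]}(r')$. $\blacksquare$

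**Remark 8.** The argument is shorter still if one grants the Stone–Weierstrass theorem, as the earlier route does. That theorem says that an algebra of continuous real functions on a compact Hausdorff space is dense if it contains the constants and separates points. The functions $(f,y)\mapsto P(f)a(y)$, with $P\in\mathcal A$ and $a\in C(K')$, span such an algebra on $E\times K'$, since $\langle f-f',\cdot\rangle$ separates $f\ne f'$ when $K$ is a domain. Their span therefore approximates $(f,y)\mapsto F[f](y)$, and Lemma 6 gives Theorem 3 at once. This version needs no exponentials, no one dimensional theorem and no partition of unity.

## 6. Conclusion

Universality of two operator layers follows from two elementary facts. Each finite difference of the activation supplies one more affine factor, and normalized Gaussian weights are series in products of affine functions. Neither fact depends on the dimension of the input or the output, so no reduction to finite dimensions is needed.

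The construction is not efficient. The geometric series in (5) can converge very slowly, and the difference quotients in Lemma 6 produce large output weights. It would be interesting to know whether, for regular operators, other choices of weights give useful bounds on the width with an equally short proof.
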